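\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\XPB}{\bm X^{\mathrm{PB}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Balanced Social Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When do myopic agents with different tastes keep trying every good action? Koh and Li (2026) answer this question for two actions and public signals. Under two regularity conditions, the probability of efficiency tends to one exactly when a deterministic learning path is balanced, the mean log-likelihood ratio vanishes, and its variance vanishes faster. This note proves their theorem, under the same hypotheses, with discrete-time martingales. One exponential submartingale replaces the diffusion limit, the change of measure and the rare-signal constructions of the original proof. It also gives a lower bound on the probability of inefficiency for each fixed experiment.
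\end{abstract}

\section{Introduction}

A society that learns only about the actions it takes can settle on one good action and drop another. When tastes differ, this is a permanent loss. The main theorem of \citet{KL}, their Theorem~1, identifies the sequences of experiments along which the probability of this loss vanishes. Let $Z$ be the log-likelihood ratio of a signal about a good action. Their two conditions on the experiments amount to
\[
r:=\frac{\Ex[Z^2]}{\Ex[Z]}\longrightarrow 0 .
\]

The hard part of the theorem is that this is necessary. Koh and Li use four separate arguments. If $\Ex[Z]$ does not vanish, they use a run of good signals. If it vanishes and a Lindeberg-type condition holds, they prove well-posedness of a degenerate stochastic differential equation, establish convergence to it by the Stroock--Varadhan criterion, and apply Girsanov's theorem. Otherwise they build blocks of rare signals, with one construction for good news and another for bad news.

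\paragraph{One argument for all experiments.}
Call the action with the higher belief the \emph{leader} and the other the \emph{laggard}. For a suitable constant $b$, consider the potential
\[
\Psi=(\text{log-odds of the leader})-b\cdot(\text{odds of the laggard}).
\]
Completing a square shows that $e^{a\Psi}$ is a submartingale until the leader's belief is close to one, provided that $a$ exceeds a constant times $r^{-2}$. Optional stopping then shows that the laggard is dropped with probability at least $c_1\exp(-c_2/r^2)$ (Proposition~\ref{prop:lower}). No limit is taken and no classes of experiments are distinguished.

\paragraph{What remains.}
It is then enough to study sequences with $r\to0$. Along these, Gronwall's inequality keeps beliefs near the deterministic path, and Ville's inequality controls what happens afterwards. The appendix contains the whole proof and assumes no result of Koh and Li.

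\subsection{Related Literature}

\noindent\textbf{Balanced social learning.}
The model and Theorem~\ref{thm:main} are due to \citet{KL}, whose proof is the only earlier one I know. I keep three of their ingredients and reprove them: the reduction to the state where both actions are good (their Lemma~1), the use of Ville's inequality to bound the chance of abandonment (their Appendices~A.2 and~B.4), and the inequality $\Ex[e^{-Z}-1+Z]\le\Ex[Z]$ (their Appendix~B.3). Their rare-signal constructions already exploit good news for the leader and bad news for the laggard. What is new is the potential $\Psi$, which captures both effects at every signal size, and the resulting Proposition~\ref{prop:lower}.

\smallskip
\noindent\textbf{Myopic bandits.}
Martingale proofs that greedy agents may ignore an arm forever appear in \citet{BHSS}. The lower bound in Lemma~\ref{lem:ville} is a counterpart of their Theorem~6.1 on Bayesian agents, which they credit to Mark Sellke.

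\smallskip
\noindent\textbf{Martingale methods for Markov chains.}
Exponentiating a test function so that second-order terms outweigh the drift is the device behind Hopf's boundary point lemma \citep[Lemma~3.4]{GT}. Bounding hitting probabilities by stopping a submartingale is the Lyapunov function method; see \citet{MPW}. Lemma~\ref{lem:ode} is the standard fluid-limit estimate (\citealp{Kurtz}; \citealp[Section~4.1]{DN}). Koh and Li use an estimate of this kind for binary bad news in proving their Theorem~2.

\section{Model}\label{sec:model}

The setting is the full-transparency regime of \citet{KL}.

\paragraph{Actions and preferences.}
Actions $i=1,2$ have independent unknown values $\theta_i\in\{0,1\}$ with prior means $\mu_{i0}\in(0,1-\bar\lambda)$, where $0<\bar\lambda<1$. Agents $t=0,1,\dots$ have i.i.d.\ types $\lambda_t\in[0,\bar\lambda]^2$, independent of values and signals. The type distribution $\nu$ has a density bounded between two positive constants. Action $i$ pays agent $t$ the amount $\lambda_{it}+\theta_i$.

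\paragraph{Signals.}
An \emph{experiment} $\phi$ is a pair of distinct signal laws $\phi^1\ll\phi^0$ on $[0,1]$ such that $\log(d\phi^1/d\phi^0)$ is $\phi^1$-a.s.\ bounded. Given $\theta$, the two actions have independent streams of i.i.d.\ signals, with laws $\phi^{\theta_1}$ and $\phi^{\theta_2}$. Choosing an action reveals the next signal in its stream. Throughout, $Z$ has the law of $\log(d\phi^1/d\phi^0)$ under $\phi^1$. Thus
\begin{equation}\label{eq:lr}
\Ex[Z]>0
\qquad\text{and}\qquad
\Ex[e^{-Z}]=\phi^0\bigl(d\phi^1/d\phi^0>0\bigr)\le1 .
\end{equation}

\paragraph{Choices.}
Agent $t$ sees all earlier actions and signals, assigns probability $\mu_{it}$ to $\theta_i=1$, and takes an action $i_t$ that maximizes $\lambda_{it}+\mu_{it}$. Ties have probability zero. Write $\mu_{it}=\ell(X_{it})$, where $\ell(x):=e^x/(1+e^x)$. Put $\bm X_t:=(X_{1t},X_{2t})$, and let $\bm x_0$ be the vector of prior log-odds. By Bayes' rule, each signal adds its log-likelihood ratio to the coordinate of the chosen action and leaves the other coordinate fixed.

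\paragraph{Efficiency.}
The \emph{regret} of agent $t$ is $\max_i(\lambda_{it}+\theta_i)-(\lambda_{i_tt}+\theta_{i_t})$. Let $E$ be the event that regret tends to zero. With $(\mu_0,\nu)$ fixed, write $V(\phi):=\Pr(E)$.

\section{Balanced Learning under Transparency}

\paragraph{When does efficiency fail?}
An action is \emph{abandoned} if it is chosen only finitely often. Let $A$ be the event that some action is abandoned.

\begin{lemma}[Abandonment]\label{lem:abandon}
For every prior in $(0,1)^2$, almost surely:
\begin{itemize}
\item[(a)] the belief about an abandoned action is eventually at most $1-\bar\lambda$;
\item[(b)] $E$ fails if and only if $\theta=(1,1)$ and $A$ occurs.
\end{itemize}
\end{lemma}

Appendix~\ref{app:abandon} gives the proof.

\paragraph{The characterization.}
At log-odds $\bm x$, action $i$ is preferred to the other action $j$ with probability
\[
\Gamma_i(\bm x):=\nu\bigl\{\lambda:\lambda_j-\lambda_i\le\ell(x_i)-\ell(x_j)\bigr\}.
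\]
Since $\lambda_j-\lambda_i$ has a bounded density and $\ell$ is Lipschitz, the map $\bm\Gamma=(\Gamma_1,\Gamma_2)$ is globally Lipschitz. Hence the equation $\dot{\bm X}=\bm\Gamma(\bm X)$ with $\bm X(0)=\bm x_0$ has a unique solution $\XPB$ on $[0,\infty)$. Write $\operatorname{gap}(\bm x):=|\ell(x_1)-\ell(x_2)|$.

\begin{definition}[Path balance]
The pair $(\mu_0,\nu)$ satisfies \emph{path balance} if both coordinates of $\XPB(T)$ tend to $+\infty$ as $T\to\infty$.
\end{definition}

\begin{definition}[Drift and noise]
Set $\KL[\phi]:=\Ex[Z]$, $\Var[\phi]:=\operatorname{Var}(Z)$, and
\begin{equation}\label{eq:r}
r[\phi]:=\frac{\Ex[Z^2]}{\Ex[Z]}=\KL[\phi]+\frac{\Var[\phi]}{\KL[\phi]} .
\end{equation}
\end{definition}

\begin{assumption}[Non-tangency]\label{as:tangent}
Either path balance holds, or $\operatorname{gap}(\XPB(T_0))>\bar\lambda$ for some $T_0<\infty$.
\end{assumption}

\begin{theorem}[\citealp{KL}]\label{thm:main}
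Let $(\phi_n)_n$ be a sequence of experiments. Suppose that Assumption~\ref{as:tangent} holds and that, for some $K<\infty$, their log-likelihood ratios satisfy $Z_n\le K$ a.s.\ for all $n$. Then $V(\phi_n)\to1$ if and only if
\begin{itemize}
\item[(i)] $(\mu_0,\nu)$ satisfies path balance; and
\item[(ii)] $\KL[\phi_n]\to0$ and $\Var[\phi_n]=o(\KL[\phi_n])$.
\end{itemize}
The `if' direction holds without Assumption~\ref{as:tangent} and without the bound $K$.
\end{theorem}

By \eqref{eq:r}, condition (ii) is equivalent to $r[\phi_n]\to0$. Its necessity therefore follows from the next bound, which concerns a single experiment and does not use Assumption~\ref{as:tangent}.

\begin{proposition}[Lower bound on inefficiency]\label{prop:lower}
For each $K>0$ there are $c_1,c_2>0$, depending only on $(K,\mu_0,\bar\lambda,\nu)$, such that every experiment with $Z\le K$ a.s.\ satisfies
\[
1-V(\phi)\ \ge\ c_1\exp\bigl(-c_2/r[\phi]^2\bigr).
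\]
\end{proposition}

Both results are proved in Appendix~\ref{app:main}.

\paragraph{Why this potential?}
We want the leader's belief to approach one while the laggard's stays below $1-\bar\lambda$. A large weight $b$ ensures that any other outcome lowers $\Psi$. Using the laggard's odds, which cannot fall below zero, keeps $\Psi$ bounded above up to that time, however bad the news is. The only force that lowers $\Psi$ on average is the laggard's upward drift. When the laggard's odds are small, the leader's drift outweighs it. When they are not, the convexity of $e^{a\Psi}$ outweighs it, because a signal of either sign can raise $\Psi$: a positive one if it concerns the leader, and a negative one if it concerns the laggard.

\medskip
The next example shows that the bound $K$ cannot simply be deleted from the `only if' direction.

\begin{example}[Rare, very good news]\label{ex:K}
For $n\ge2$, take three signals. Under $\phi_n^1$ the first two have probabilities $n^{-2}$ and $1-n^{-2}$. Under $\phi_n^0$ they have probabilities $n^{-2}e^{-n^2}$ and $(1-n^{-2})e^{-1/n}$, and the third has the remaining mass. Then $Z_n=n^2$ with probability $n^{-2}$, and $Z_n=1/n$ otherwise, so $\KL[\phi_n]\ge1$. Yet $V(\phi_n)\to1$ under path balance, as checked at the end of Appendix~\ref{app:if}.
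\end{example}

\section{Conclusion}

Theorem~\ref{thm:main} turns on the single ratio $r$. When $r$ is small, beliefs follow the deterministic path. When it is not, a submartingale bounds the chance of abandonment from below. Two remarks describe the scope of the argument.

\textbf{1. Hypotheses.} Assumption~\ref{as:tangent} is used only for the necessity of path balance. I do not settle whether it can be removed there.

\textbf{2. Rates.} Proposition~\ref{prop:lower} is uniform over experiments with $Z\le K$, but I have not optimized its exponent. The proof also says nothing about the limiting law of beliefs when $r$ stays positive. For smooth sequences, the diffusion limit of Koh and Li supplies that information.

\appendix

\begin{center}
\large\textbf{APPENDIX}
\end{center}

\section{Preliminaries}

\paragraph{Notation.}
Write $y^+:=\max\{y,0\}$, $k:=\KL[\phi]$ and $r:=r[\phi]$, so that $\Ex[Z^2]=rk$ and $k\le r$. The letters $i,j$ denote distinct actions. The larger and smaller coordinates of $\bm x$ are $\max\bm x$ and $\min\bm x$, and $\|\bm x\|$ is its Euclidean norm.

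\subsection{Abandonment and efficiency}\label{app:abandon}

\begin{proof}[Proof of Lemma~\ref{lem:abandon}]
The log-likelihood ratio has positive mean under $\phi^1$ and mean in $[-\infty,0)$ under $\phi^0$. By the strong law applied to each stream, $\mu_{it}\to\theta_i$ whenever $i$ is chosen infinitely often. If neither action is abandoned, regret is therefore at most $|\mu_{1t}-\theta_1|+|\mu_{2t}-\theta_2|\to0$.

Since types are i.i.d.\ with full support, $\limsup_t(\lambda_{jt}-\lambda_{it})=\bar\lambda$ a.s.\ for both orderings of the actions. Suppose that $j$ is abandoned. For all large $t$, the belief $\mu_{jt}$ equals a fixed value $m$, and $\mu_{it}-m\ge\lambda_{jt}-\lambda_{it}$. Taking upper limits gives $\theta_i-m\ge\bar\lambda$. Hence $\theta_i=1$ and $m\le1-\bar\lambda$, which is (a). Regret then eventually equals $(\theta_j-1+\lambda_{jt}-\lambda_{it})^+$. This is zero if $\theta_j=0$ and has upper limit $\bar\lambda$ if $\theta_j=1$, which gives (b).
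\end{proof}

\subsection{Bounds on the probability of abandonment}

From now on the state is $(1,1)$, and $\Pr_{\bm x}$ is the law of the process when the prior log-odds are an arbitrary $\bm x\in\mathbb R^2$. Which signal is read at date $t$ depends only on types and on signals already read. So $(\bm X_t)$ is a Markov chain: it selects coordinate $i$ with probability $\Gamma_i(\bm X_t)$ and adds to it an independent copy of $Z$.

Let $F(\bm x):=\Pr_{\bm x}(A)$. Lemma~\ref{lem:abandon}(b) and the strong Markov property give
\begin{equation}\label{eq:F}
1-V(\phi)=\mu_{10}\mu_{20}F(\bm x_0)
\qquad\text{and}\qquad
F(\bm x_0)=\Ex_{\bm x_0}[F(\bm X_\tau)]
\end{equation}
for every a.s.\ finite stopping time $\tau$.

\begin{lemma}\label{lem:ville}
For every experiment, $\underline F\le F\le\overline F$, where
\[
\underline F(\bm x):=\bigl(\operatorname{gap}(\bm x)-\bar\lambda\bigr)^+
\qquad\text{and}\qquad
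\overline F(\bm x):=\min\bigl\{1,\ (e^{-x_1}+e^{-x_2})/\bar\lambda\bigr\}.
\]
\end{lemma}

\begin{proof}
Ville's inequality says that a nonnegative supermartingale started at $y_0$ ever enters $[y,\infty)$ with probability at most $y_0/y$. By \eqref{eq:lr}, it applies to $e^{-X_{it}}=(1-\mu_{it})/\mu_{it}$. So, for $c\in(0,1)$,
\begin{equation}\label{eq:ville}
\Pr_{\bm x}(\mu_{it}\le c\text{ for some }t)\le e^{-x_i}\frac{c}{1-c}.
\end{equation}
Taking $c=1-\bar\lambda$ and using Lemma~\ref{lem:abandon}(a) gives the upper bound.

For the lower bound, suppose that $m:=\ell(x_i)$ exceeds $c:=\ell(x_j)+\bar\lambda$. As long as $\mu_{it}$ stays above $c$, no type chooses $j$ and the belief about $j$ stays fixed. By \eqref{eq:ville}, this continues forever with probability at least
\[
1-\frac{(1-m)c}{m(1-c)}=\frac{m-c}{m(1-c)}\ge m-c.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

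\paragraph{Outline.}
Appendix~\ref{app:ode} compares the chain with $\XPB$, and Appendix~\ref{app:if} deduces sufficiency. Appendix~\ref{app:onlyif} proves Proposition~\ref{prop:lower} and deduces necessity. The chain always starts at $\bm x_0$.

\subsection{Convergence to the deterministic path}\label{app:ode}

\begin{lemma}\label{lem:ode}
Let $L$ be a Lipschitz constant of $\bm\Gamma$. For every experiment and every $T\ge0$,
\[
\Ex\bigl\|\bm X_{\lfloor T/k\rfloor}-\XPB(T)\bigr\|\le\bigl(\sqrt{Tr}+LTr\bigr)e^{LT}+r .
\]
\end{lemma}

\begin{proof}
For integers $t\le T/k$, write
\[
\bm X_t=\bm x_0+k\sum_{s<t}\bm\Gamma(\bm X_s)+\bm M_t,
\qquad
\XPB(kt)=\bm x_0+k\sum_{s<t}\bm\Gamma(\XPB(ks))+\bm R_t .
\]
The increments of $\bm M$ are the conditionally centered increments of $\bm X$, so $\Ex\|\bm M_t\|^2\le t\,\Ex[Z^2]\le Tr$. The path $\XPB$ has speed at most one, so $\|\bm R_t\|\le Lk^2t\le LTr$. Hence $d_t:=\Ex\|\bm X_t-\XPB(kt)\|$ satisfies
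\[
d_t\le\sqrt{Tr}+LTr+Lk\sum_{s<t}d_s .
\]
By induction, $d_t\le(\sqrt{Tr}+LTr)(1+Lk)^t\le(\sqrt{Tr}+LTr)e^{LT}$. Take $t=\lfloor T/k\rfloor$ and use $\|\XPB(T)-\XPB(kt)\|\le k\le r$.
\end{proof}

\subsection{The `if' direction}\label{app:if}

Suppose that (ii) holds, so that $r[\phi_n]\to0$, and write $F_n$ for $F$ under $\phi_n$. Fix $T\ge0$. By Lemma~\ref{lem:ode}, the $n$th chain at date $\lfloor T/\KL[\phi_n]\rfloor$ converges in probability to $\XPB(T)$. Apply \eqref{eq:F} at that date. The functions in Lemma~\ref{lem:ville} are bounded, continuous and independent of $n$, so
\begin{equation}\label{eq:sandwich}
\underline F(\XPB(T))\le\liminf_nF_n(\bm x_0)\le\limsup_nF_n(\bm x_0)\le\overline F(\XPB(T)).
\end{equation}
Under (i), the right side tends to zero as $T\to\infty$. Hence $V(\phi_n)\to1$ by \eqref{eq:F}. Neither $K$ nor Assumption~\ref{as:tangent} was used. \qed

\medskip
The same argument verifies Example~\ref{ex:K}. Compare its chain with the one driven by the same types and by $Z\equiv1/n$, for which $k=r=1/n$. The two agree up to date $\lfloor Tn\rfloor$ with probability at least $1-T/n$. So $\bm X_{\lfloor Tn\rfloor}\to\XPB(T)$ in probability, and \eqref{eq:sandwich} follows as before.

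\subsection{The `only if' direction}\label{app:onlyif}

Let $q(z):=(z^+)^2+\bigl((1-e^z)^+\bigr)^2$.

\begin{lemma}[Moment bounds]\label{lem:moments}
For each $K>0$ there is $C>1$ such that every experiment with $Z\le K$ a.s.\ satisfies
\[
\Ex[e^Z-1]\le Ck
\qquad\text{and}\qquad
\Ex[q(Z)]\ge r^2k/C .
\]
\end{lemma}

\begin{proof}
Let $\psi(z):=e^{-z}-1+z$. Both $\psi$ and $q$ are positive for $z\ne0$, and $\Ex[\psi(Z)]\le k$ by \eqref{eq:lr}. The ratios
\[
\frac{e^z-1-z}{\psi(z)}
\qquad\text{and}\qquad
\frac{z^4}{q(z)\psi(z)}
\]
are continuous away from $0$, tend to $1$ and $2$ respectively at $0$, and tend to $0$ at $-\infty$. Choose $C$ so that both are at most $C-1$ on $(-\infty,K]$. The first bound gives $\Ex[e^Z-1]\le k+(C-1)k$. The second, with the Cauchy--Schwarz inequality, gives
\[
(rk)^2=\bigl(\Ex[Z^2]\bigr)^2\le C\,\Ex[q(Z)]\,\Ex[\psi(Z)]\le Ck\,\Ex[q(Z)].\qedhere
\]
\end{proof}

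\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: The potential.}
Let $g:=\min_i\nu\{\lambda:\lambda_i\ge\lambda_j\}\in(0,1)$, so that $\Gamma_i(\bm x)\ge g$ whenever $x_i\ge x_j$. Since $\ell(\min\bm x_0)<1-\bar\lambda$, we can fix levels $h>\min\bm x_0$ and $H>\max\bm x_0$ with
\[
\eta:=\ell(H)-\ell(h)-\bar\lambda>0 .
\]
With $C$ from Lemma~\ref{lem:moments}, set
\[
b:=\frac{H+K+1-\max\bm x_0}{e^h-e^{\min\bm x_0}},
\qquad
B:=be^H,
\qquad
a:=1+\frac{C^3B^2}{2g^2r^2}.
\]
Then $B>be^h>1$, and only $a$ depends on the experiment. Define
\begin{equation}\label{eq:psi}
\Psi(\bm x):=\max\bm x-be^{\min\bm x}=\max\{x_1-be^{x_2},\ x_2-be^{x_1}\},
\end{equation}
and put $Y_t:=\Psi(\bm X_t)-\Psi(\bm x_0)$.

Let $\tau$ be the first date with $\max\bm X_t\ge H$. It is a.s.\ finite, because $X_{1t}+X_{2t}$ is a random walk with drift $k>0$. For $t\le\tau$ we have $\max\bm X_t\le H+K$, so the choice of $b$ gives
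\begin{equation}\label{eq:Y}
Y_t\le b\bigl(e^h-e^{\min\bm X_t}\bigr)-1\le B-1 .
\end{equation}

\smallskip
\noindent\emph{Step 2: The process $\exp(aY_{t\wedge\tau})$ is a submartingale.}
Condition on a history with $t<\tau$ and $\bm X_t=\bm x$. Label the actions so that $x_i\ge x_j$, and put $w:=be^{x_j}\in(0,B)$. By the second formula in \eqref{eq:psi}, the increment $Y_{t+1}-Y_t$ is at least $Z$ if $i$ is chosen, and at least $w(1-e^Z)$ if $j$ is chosen. It therefore suffices to show that $\Gamma_i(\bm x)u+\Gamma_j(\bm x)v\ge0$, where
\[
u:=\Ex[e^{aZ}]-1
\qquad\text{and}\qquad
v:=\Ex\bigl[e^{aw(1-e^Z)}\bigr]-1 .
\]
Since $u\ge ak>0$ and $\Gamma_i(\bm x)\ge g\ge g\Gamma_j(\bm x)$, it is enough to show that $gu+v\ge0$.

We use $e^y-1\ge y+\frac12(y^+)^2$, then Lemma~\ref{lem:moments} together with $\min\{g,w^2\}\ge gw^2/B^2$, and finally the choice of $a$:
\begin{align*}
\frac{gu+v}{a}
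&\ge gk-w\,\Ex[e^Z-1]+\frac a2\min\{g,w^2\}\,\Ex[q(Z)]\\
&\ge k\Bigl(g-Cw+\frac{agr^2}{2CB^2}\,w^2\Bigr)\\
&\ge k\Bigl(g-Cw+\frac{C^2}{4g}\,w^2\Bigr)
=kg\Bigl(1-\frac{Cw}{2g}\Bigr)^2\ \ge\ 0 .
\end{align*}

\smallskip
\noindent\emph{Step 3: Optional stopping.}
Let $G:=\{\min\bm X_\tau<h\}$. By \eqref{eq:Y}, the submartingale is bounded by $e^{a(B-1)}$, and $Y_\tau\le-1$ outside $G$. Hence
\[
1\le\Ex[e^{aY_\tau}]\le e^{-a}+e^{a(B-1)}\Pr(G).
\]
As $a\ge1$, this gives $\Pr(G)\ge(e^a-1)e^{-aB}\ge e^{-aB}$. On $G$ we have $\operatorname{gap}(\bm X_\tau)\ge\ell(H)-\ell(h)$, so $F(\bm X_\tau)\ge\eta$ by Lemma~\ref{lem:ville}. Now \eqref{eq:F} yields
\[
1-V(\phi)\ge\mu_{10}\mu_{20}\,\eta\,e^{-aB}.
\]
This is the claim, with $c_1=\mu_{10}\mu_{20}\eta e^{-B}$ and $c_2=C^3B^3/(2g^2)$.
\end{proof}

\begin{proof}[Proof of the `only if' direction]
Suppose that $V(\phi_n)\to1$. Proposition~\ref{prop:lower} forces $r[\phi_n]\to0$, which is (ii). So \eqref{eq:sandwich} applies. Since $F_n(\bm x_0)\to0$, its first inequality gives $\operatorname{gap}(\XPB(T))\le\bar\lambda$ for every $T$. By Assumption~\ref{as:tangent}, path balance holds, which is (i).
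\end{proof}

\end{document}
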